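\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[DIV=11]{typearea}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\hel}{\operatorname{hel}}

\title{Distributed Shortest Paths over One-Way Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sublinear-time CONGEST algorithms for shortest paths in directed graphs, such as those of Forster and Nanongkai [FOCS'18], assume that messages can cross a link in both directions.
We ask what the problem costs when they cannot.
Let $\rho(v)$ be the largest hop distance to $v$ from a node that can reach $v$ in the $n$-node network.
For polynomially bounded non-negative integer weights, we give a randomized algorithm in which, with high probability, every node $v$ learns its exact distance from the source within $\tilde O(n^{2/3}+\rho(v))$ rounds.
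This is optimal up to polylogarithmic factors: $\tilde\Omega(n^{2/3})$ rounds are needed already for reachability with $\rho(v)=2$.
For $\sigma$ sources the tight bound is $\tilde\Theta(n^{2/3}+\sqrt{n\sigma}+\rho(v))$.

If a bound $D\ge\max_v\rho(v)$ is known, we obtain randomized single-source algorithms with $\tilde O(\sqrt n D^{1/4}+D)$ rounds in general networks and $\tilde O(\sqrt n+(nD)^{2/5}+D)$ rounds in acyclic ones.
For $n^{1/4}\le D<n$, we prove that reachability in acyclic networks needs $\tilde\Omega(n^{1/3}\sqrt D)$ rounds with randomization and $\tilde\Omega((nD)^{2/5})$ rounds without it.
In particular, $\tilde O(\sqrt n+D)$ rounds do not suffice over one-way links.
\end{abstract}

\section{Introduction}

We study single-source shortest paths (SSSP) in synchronous networks whose links carry $O(\log n)$ bits per round \emph{in one direction only}.

The usual CONGEST model has two-way links, and SSSP has a long history there.
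Write $n$ for the number of nodes and $D$ for the hop diameter.
The Bellman-Ford algorithm needs $O(n)$ rounds, and $\tilde\Omega(\sqrt n+D)$ rounds are necessary~\cite{PR00,DHK12}.\footnote{The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log n$.}
Elkin~\cite{Elk17} found the first exact algorithm with sublinear running time.
Ghaffari and Li~\cite{GL18} and Forster and Nanongkai~\cite{FN18} gave faster ones that handle directed graphs, and the $\tilde O(\sqrt{nD})$ bound of~\cite{FN18} is optimal for polylogarithmic~$D$.
Later work reached $\tilde O(\sqrt nD^{1/4}+D)$ rounds~\cite{CM20} and $\tilde O(\sqrt n+n^{2/5+o(1)}D^{2/5}+D)$ rounds~\cite{CFR21,CF23,RHM23}.

In these results, the direction of an edge constrains paths but does not constrain messages.
Forster and Nanongkai state this assumption explicitly.
Yet all searches in their algorithms run forward along the edges, just as in Bellman-Ford, and the reverse direction serves only for global coordination.
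It is therefore natural to ask how much of the speedup over Bellman-Ford survives when the network is as directed as the input.
We know of no earlier work on this question, and of no sublinear-time algorithm for general one-way networks.

\subsection{Our Results}

Call $u$ an \emph{ancestor} of $v$ if the network has a directed path from $u$ to $v$.
Only ancestors can influence $v$.
The \emph{horizon} $\rho(v)$ is the largest hop distance from an ancestor to $v$.
With unlimited bandwidth, $v$ could compute its distance from the source in $\rho(v)$ rounds.
The \emph{diameter} is $D=\max_v\rho(v)$, the largest finite hop distance.
In a connected two-way network these two parameters agree up to a factor of two.
In a one-way network they can be far apart, and we consider both.
Our algorithms assume weights in $\{0,1,\dots,n^{O(1)}\}$.
The algorithms in the next two paragraphs are randomized and succeed with high probability.

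\paragraph{Tight Bounds in Terms of the Horizon.}
Every node $v$ can learn its exact distance from the source in $\tilde O(n^{2/3}+\rho(v))$ rounds (Theorem~\ref{thm:horizon}).
The network need not be strongly connected, and $v$ need not know $\rho(v)$.
The bound is tight up to polylogarithmic factors, even for reachability (Theorem~\ref{thm:lb-horizon}).
The network that forces $\tilde\Omega(n^{2/3})$ rounds has undirected diameter at most four, so two-way links would allow $\tilde O(\sqrt n)$ rounds on it.
For every number $\sigma\le n$ of sources, the complexity is
\[
\tilde\Theta\bigl(n^{2/3}+\sqrt{n\sigma}+\rho(v)\bigr).
\]

\paragraph{Bounds in Terms of the Diameter.}
If \emph{all} horizons are at most a known value $D$, nodes can react to each other repeatedly.
Exact SSSP then takes $\tilde O(\sqrt nD^{1/4}+D)$ rounds, which is the bound that Chechik and Mukhtar~\cite{CM20} proved for two-way links.
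In acyclic networks it takes $\tilde O(\sqrt n+(nD)^{2/5}+D)$ rounds (Theorem~\ref{thm:diameter}).

A mixed term in $n$ and $D$ is unavoidable.
For $n^{1/4}\le D<n$, reachability in acyclic networks needs $\tilde\Omega(n^{1/3}\sqrt D)$ rounds, and $\tilde\Omega((nD)^{2/5})$ rounds if the algorithm is deterministic (Theorem~\ref{thm:lb-diameter}).
At $D=\sqrt n$, for instance, the randomized complexity in acyclic networks is between $\tilde\Omega(n^{7/12})$ and $\tilde O(n^{3/5})$.
We do not close this gap.
For acyclic networks and $D\ge n^{1/3}$ it is at most a factor $\tilde O(n^{1/30})$.

\paragraph{Additional Result.}
Our algorithms share a deterministic subroutine that takes $\tilde O(h)$ rounds, sends $O(\log^2 n)$ messages per node, and uses links only in the forward direction.
It never underestimates a distance, and it is \emph{exact} at every node that has a shortest path with at most $h$ edges (Lemma~\ref{lem:main}).
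The weight-rounding subroutine of~\cite{Nan14,FN18} has a similar cost but returns approximations, and Bellman-Ford is exact but sends up to $h$ messages per node.

\subsection{Further Related Work}

The $\tilde O(n)$-round all-pairs algorithm of Bernstein and Nanongkai~\cite{BN19} works with one-way communication, so the case $\sigma=n$ of our upper bound was known.
Kuhn and Oshman~\cite{KO11} proved polynomial lower bounds for counting and other aggregation problems in directed networks of constant diameter.

For exact few-hop distances bounded by $\ell$, Ghaffari and Li~\cite{GL18} trade $O(\ell q+h)$ rounds against $O(h/q)$ messages per edge, for a parameter $q$.
Ghaffari and Trygub~\cite{GT24} compute exact SSSP with polylogarithmic congestion in $\tilde O(n)$ rounds over two-way links.
Finding the best path with at most $h$ edges when it is \emph{not} a shortest path is a different problem~\cite{KP23,Ash26}, and we do not need to solve it.
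For progress on directed reachability in neighboring models, see~\cite{Fin18,JLS19,HLMT26}.

\subsection{Overview of Techniques}

We start from the skeleton method~\cite{UY91,Nan14,FN18}: sample $\tilde O(n/h)$ nodes, compute few-hop distances from them, and spread the results.
To make it exact, Forster and Nanongkai use the recursive scaling of Gabow~\cite{Gab85} and of Klein and Subramanian~\cite{KS97}.
They repeatedly reweight the graph by global distance estimates that \emph{dominate} the weights, meaning that they obey the triangle inequality on every edge.
This does not give a bound in terms of $\rho(v)$.
Every ancestor $u$ of $v$ would have to receive its own estimate before the next iteration, and $\rho(u)$ can be close to $n$ while $\rho(v)=2$.

We therefore carry out the scaling inside the few-hop subroutine.
Given estimates with error $\Delta$, we divide the nodes into overlapping windows of width $O(\Delta)$ and search all windows at once.
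Such windows were used by Rozho\v{n} et al.~\cite{RHM23}, with an oracle for approximate SSSP; see~\cite{CM20,CF23} for other ways to obtain domination.
Without an oracle we get domination only up to an additive error per edge, and reweighting cannot remove such errors later.
The remedy is to restart the scaling from the \emph{original} weights each time $\Delta$ halves.
The current estimates make the error per edge as small as $\Delta/(h\log n)$ in every scaling step, including the coarsest ones.

The lower bound in terms of $D$ uses a chain of dense bipartite graphs.
Exactly one left node of each graph is reachable, and a filter behind the graph lets exactly one neighbor of that node pass.
This resembles the hidden pointer chasing of Assadi, Chen and Khanna~\cite{ACK19}.
Here, however, one filter is shared by all left nodes, which is what makes the instance a reachability problem.
Two-way links would break it, because the graph and the filter together reveal the reachable node.
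Over one-way links, the nodes that hold the graph never learn the filter.
They must either describe a large part of the graph or wait for the preceding part of the chain.
We combine the information-theoretic analysis of set disjointness~\cite{BJKS04} with a moving-cut simulation~\cite{PR00,DHK12}.
Charging $\Omega(D)$ rounds for each round of a communication protocol is an idea from~\cite{NDP11}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and lists the known tools.
Section~\ref{sec:aux} develops the few-hop subroutine.
Sections~\ref{sec:first} and~\ref{sec:second} derive the upper bounds in terms of the horizon and the diameter, and Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{One-Way CONGEST Model and Problem Formulation}

The \emph{network} is a directed graph on a set $V$ of $n$ nodes with distinct $O(\log n)$-bit identifiers.
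Its edges are called \emph{links}.
All nodes start at the same time.
In each round, a node $u$ may send $B=\Theta(\log n)$ bits over each link $(u,v)$, and nothing travels from $v$ to $u$ over that link.
Local computation is free.
In our algorithms a node sends the same message over all of its links.
At the cost of a constant factor, we treat any $O(\log n)$ bits as one message.

The \emph{input graph} $G=(V,E,w)$ consists of a subset $E$ of the links and weights $w\colon E\to\{0,\dots,W\}$, where $1\le W\le n^{O(1)}$.
There is a set $S$ of at most $\sigma$ sources.
Every node knows $n$, $W$ and $\sigma$, whether it is a source, and its incoming edges in $G$ with their weights.
It must output the sources that reach it in $G$, together with its distances from them.
In the \emph{reachability} problem the distances are omitted.

Our lower bounds allow more: the nodes know the whole network, share random bits, and know their outgoing edges in $G$ as well.
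They carry over to distance computation in which every link is an edge, by giving weight $0$ to the edges of $G$ and weight $1$ to the other links.

\subsection{Notation and Terminology}

We write $\delta(u,v)$ for the hop distance from $u$ to $v$ in the network.
Thus $u$ is an ancestor of $v$ if $\delta(u,v)<\infty$, and every node is its own ancestor.
The weighted distance in $G$ is $d_G(u,v)$.
A node $v$ is \emph{$h$-shallow for $s$} if some shortest path from $s$ to $v$ in $G$ has at most $h$ edges.
In that case all nodes of the path are $h$-shallow for $s$.
For a function $c$ on edges and a walk $Q$, the sum of $c$ over $Q$ is $c(Q)$.
We write $x^+=\max(x,0)$ and $[m]=\{1,\dots,m\}$.
An event holds \emph{with high probability} (whp) if it fails with probability at most $n^{-a}$, for a constant $a$ of our choice.

\subsection{Toolkit}

\subsubsection{Random Hitting Sets}

An \emph{$h$-sample} of a set $X\subseteq V$ contains each element independently with probability $\min(1,a'\ln n/h)$, where $a'$ is a large constant.

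\begin{lemma}[see~\cite{UY91}]\label{lem:sample}
Fix $n^{O(1)}$ subsets of $X$, each of size at least $h$.
Whp, an $h$-sample of $X$ meets all of them and has size $O((|X|/h+1)\log n)$.
\end{lemma}

\subsubsection{Flooding}

An \emph{item} is a piece of data that fits into one message.
Items are totally ordered.
In \emph{flooding}, every node in every round sends the smallest item that it knows and has not yet sent, if there is one.

\begin{lemma}[see~\cite{Top85}]\label{lem:flood}
Suppose that at most $M$ items are flooded, each starting at one node.
An item that starts at an ancestor $u$ of $v$ becomes known to $v$ after at least $\delta(u,v)$ and at most $\delta(u,v)+M$ rounds.
\end{lemma}

Appendix~\ref{apx:flood} contains a proof for directed networks.

\subsubsection{Communication and Information}

\begin{lemma}[Index problem, see~\cite{KNR99}]\label{lem:index}
Suppose that Alice has a string of $N$ bits and sends one message to Bob, who has a position.
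If Bob outputs the bit at that position with probability at least $2/3$, then the message has $\Omega(N)$ bits in the worst case, even with shared randomness.
\end{lemma}

For distributions $P$ and $Q$ on a finite set, let $\hel(P,Q)=\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$.
This function is convex in each argument, and its square root is a metric.
Mutual information $I(\cdot\,;\cdot)$ is measured in bits.

\begin{lemma}[see~\cite{BJKS04}]\label{lem:hellinger}
Let $X$ be uniform on two values, and let $P$ and $Q$ be the two conditional distributions of $Y$ given $X$.
Then $\hel(P,Q)\le 2\,I(X;Y)$.
\end{lemma}

\section{Auxiliary Algorithm}\label{sec:aux}

This section is devoted to the following statement.

\begin{lemma}[Main Lemma]\label{lem:main}
Given a source $s$ and an integer $1\le h\le n$, a deterministic one-way algorithm computes at every node $v$ a value $\tilde d(s,v)\ge d_G(s,v)$, with equality if $v$ is $h$-shallow for $s$.
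Finite values are integers of size $O(nW)$.
The algorithm takes $O(h\log^3(nW))$ rounds and uses only the edges of $G$.
Every node sends in $O(\log^2(nW))$ of the rounds, and a node other than $s$ is silent until it receives a message.
\end{lemma}

Let $U$ be the least power of two with $U\ge\max(16,nW)$, and let $K=3\log_2U+1$.
Then $K<U$, so $hK<U^2$.
The algorithm is as follows.

\begin{enumerate}[align=left,label=\textbf{Step \arabic*.}]
\item
Run a breadth-first search from $s$ in $G$ for $h$ rounds.
Nodes that are not reached have $\tilde d(s,v)=\infty$ and take no further part.
Multiply all weights by $U^2$.
For the rest of this section, $w$ is the scaled weight function, and $d(v)\le U^3$ is the scaled distance from $s$ to $v$ in the subgraph induced by the reached nodes.

\item
Set $\varphi(s)=0$, and $\varphi(v)=U^3$ for $v\ne s$.
Perform Steps 3--5 for each of the $K$ values $\lambda=U^3,U^3/2,\dots,1$, in this order.

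\item
Set $\Delta=2hK\lambda$, and set $\pi(v)=0$ for every $v$.

\item
Repeat the following $K$ times.
Define
\begin{gather*}
r(v)=\varphi(v)-\pi(v),\qquad
w_\pi(u,v)=w(u,v)+\pi(u)-\pi(v),\\
c(u,v)=2\,w_\pi(u,v)^++2\lambda .
\end{gather*}
The \emph{windows} are the sets $V_j=\{v: 2\Delta j\le r(v)<2\Delta(j+2)\}$ for integers $j$.
For every $v$, compute
\[
\psi(v)=\min\{\,r(z)+c(Q): z\in V,\ Q\text{ is a walk from $z$ to $v$ within one window}\,\},
\]
where $Q$ may have no edges.
Then add $\lceil\psi(v)/2\rceil$ to $\pi(v)$.

\item
Replace $\varphi$ by $\pi$.

\item
After the last value of $\lambda$, return $\tilde d(s,v)=\lfloor\varphi(v)/U^2\rfloor$.
\end{enumerate}

We abbreviate ``$h$-shallow for $s$'' to \emph{shallow}.
All shallow nodes are reached in Step~1.
Hence $d(v)\ge U^2d_G(s,v)$ for all reached nodes, with equality at the shallow ones.
We say that $\varphi$ \emph{has error $\Delta$} if $\varphi(s)=0$, if $\varphi\ge d$ everywhere, and if $\varphi\le d+\Delta$ at every shallow node.

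We first show that the windows lose nothing at shallow nodes (Lemma~\ref{lem:window}).
We deduce that Steps 3--5 halve the error (Lemma~\ref{lem:halve}), and then we count rounds and messages.

\begin{lemma}\label{lem:window}
Suppose that $\varphi$ has error $\Delta$.
In every repetition of Step~4,
\begin{enumerate}[label=(\alph*)]
\item $d(v)-\pi(v)\le\psi(v)\le r(v)$ for every node $v$, and
\item $\psi(v)\le\psi(u)+c(u,v)$ for every edge $(u,v)$ whose head $v$ is shallow.
\end{enumerate}
\end{lemma}

\begin{proof}
Every walk $Q$ from a node $z$ to $v$ satisfies
\begin{equation}\label{eq:walk}
r(z)+w_\pi(Q)=\varphi(z)+w(Q)-\pi(v)\ge d(v)-\pi(v).
\end{equation}
Since $c\ge w_\pi$, this gives the lower bound in (a).
The walk without edges gives the upper bound.

For (b) we may assume that $\psi(u)+c(u,v)<r(v)$, as otherwise (a) suffices.
Let $\psi(u)=r(z)+c(Q)$, where $Q$ lies in $V_j$, and let $Q'$ be $Q$ followed by $(u,v)$.
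We use $c\ge2w_\pi$, then the assumption, then the shallowness of $v$, and then~\eqref{eq:walk}:
\[
r(z)+2w_\pi(Q')\le r(z)+c(Q')<r(v)\le d(v)-\pi(v)+\Delta\le r(z)+w_\pi(Q')+\Delta .
\]
It follows that $w_\pi(Q')<\Delta$, and therefore $r(z)<r(v)<r(z)+2\Delta$.

Let $j'=\lfloor r(z)/(2\Delta)\rfloor$.
Then $j'\ge j$ and $v\in V_{j'}$.
Every node $y$ of $Q$ has $r(y)\ge r(z)$, since otherwise starting at $y$ would give a smaller value of $\psi(u)$.
It also has $r(y)<2\Delta(j+2)\le2\Delta(j'+2)$.
Thus all of $Q'$ lies in $V_{j'}$, and $\psi(v)\le r(z)+c(Q')=\psi(u)+c(u,v)$.
\end{proof}

\begin{lemma}\label{lem:halve}
If $\varphi$ has error $\Delta$ in Step~3, then it has error $\Delta/2$ after Step~5.
\end{lemma}

\begin{proof}
Consider one repetition of Step~4, and let $\pi'$ be the updated function.
By Lemma~\ref{lem:window}(a), $\pi(s)=0$ implies $\psi(s)=0$, so $\pi(s)$ remains $0$.
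The same lemma gives $d-\pi'\le\lfloor(d-\pi)/2\rfloor$ at every node.
Initially $d-\pi\le U^3<2^K$.
Hence $\pi\ge d$ after $K$ repetitions.

Let $(u,v)$ be an edge with a shallow head.
As $c(u,v)$ is even, Lemma~\ref{lem:window}(b) implies $\lceil\psi(v)/2\rceil\le\lceil\psi(u)/2\rceil+c(u,v)/2$.
Thus
\[
w_{\pi'}(u,v)\ge w_\pi(u,v)-c(u,v)/2=\min(w_\pi(u,v),0)-\lambda .
\]
Initially $w_\pi=w\ge0$, so $w_\pi(u,v)\ge-K\lambda$ at the end.
For a shallow node $v$, sum this inequality over a shortest path from $s$ with at most $h$ edges.
The result is $d(v)-\pi(v)\ge-hK\lambda=-\Delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The initial $\varphi$ has error $U^3$, which is at most the first value of $\Delta$.
By Lemma~\ref{lem:halve}, the final $\varphi$ has error $hK<U^2$.
Since $d(v)$ is a multiple of $U^2$, the output is never too small, and it is exact at shallow nodes.
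Lemma~\ref{lem:window}(a) also shows inductively that $0\le\pi\le\varphi\le U^3$.
So finite outputs are at most $U$, and all numbers have $O(\log(nW))$ bits.

It remains to implement one repetition of Step~4.
Every node sends its value of $\pi$, after which it can evaluate $c$ on its incoming edges.
Windows whose indices have the same parity are disjoint, so we treat all even windows together and then all odd ones.
A node $v\in V_j$ holds a tentative value $x$, initially $r(v)$.
This value is \emph{due} in round $\lfloor(x-2\Delta j)/\lambda\rfloor+1\le4\Delta/\lambda=8hK$.
When it is due, $v$ sends $(j,x)$, once.
On receiving $(j,x')$ over an edge $(u,v)$, the node replaces $x$ by $\min(x,x'+c(u,v))$.

Let $\psi_j(v)$ be the minimum in the definition of $\psi(v)$ when only $V_j$ is used.
The tentative value of $v$ is never below $\psi_j(v)$, so $v$ does not send before $\psi_j(v)$ is due.
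If $\psi_j(v)<r(v)$, then $\psi_j(v)=\psi_j(u)+c(u,v)$ for some $u\in V_j$, and $\psi_j(u)$ is due in an earlier round because $c\ge\lambda$.
By induction on the rounds, every node holds and sends $\psi_j(v)$ when it is due.
Finally, $\psi(v)$ is the smaller of the values from the two windows of $v$.

One repetition thus takes $16hK+1$ rounds and three messages per node, and there are $K^2$ repetitions.
\end{proof}

\section{First Algorithm: Bounded Horizon}\label{sec:first}

\begin{theorem}\label{thm:horizon}
In the one-way CONGEST model with polynomially bounded non-negative integer weights and at most $\sigma\le n$ sources, there is a randomized algorithm in which, whp, every node $v$ outputs its exact distances from the sources within $\tilde O(n^{2/3}+\sqrt{n\sigma}+\rho(v))$ rounds.
The nodes need not know their horizons.
\end{theorem}

We need two lemmas.
The first uses random delays as in~\cite{Nan14}.

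\begin{lemma}\label{lem:multi}
Suppose that every node knows whether it belongs to a set $X$, and that all nodes know a bound $k\ge|X|$.
Whp, the auxiliary algorithm can be run from all nodes of $X$ in $\tilde O(h+k)$ rounds.
\end{lemma}

\begin{proof}
In each instance, a node sends in a fixed set of at most $\mu=O(\log^2n)$ steps.
Every $x\in X$ postpones its instance by an independent uniform number of steps in $[k\mu]$.
The breadth-first search of Step~1 carries this delay and the identifier of $x$ to all participants.
A given instance makes a given node send in a given step with probability at most $1/k$.
By the Chernoff bound, whp every node has $O(\log n)$ messages in every step.
We allot $O(\log n)$ rounds to each step.
\end{proof}

\begin{lemma}\label{lem:skeleton}
Let $C$ contain an $h$-sample of $V$, and let $\tilde d(x,\cdot)$ be the output of the auxiliary algorithm for each $x\in C\cup S$.
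Whp, for all $s\in S$ and $v\in V$, the distance $d_G(s,v)$ is the minimum of $\sum_{i=1}^\ell\tilde d(x_{i-1},x_i)$ over all sequences with $x_0=s$, $x_\ell=v$ and $x_1,\dots,x_{\ell-1}\in C$.
\end{lemma}

\begin{proof}
No such sum is below $d_G(s,v)$.
Fix a shortest path for every pair $(s,v)$ at finite distance.
By Lemma~\ref{lem:sample}, whp any $h$ consecutive nodes of such a path include a node of $C$.
The nodes of $C$ then cut the path into shortest paths with at most $h$ edges, and $\tilde d$ is exact on each piece.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
Let $h=\lceil\max(n^{2/3},\sqrt{n\sigma})\rceil$, and let $C$ be an $h$-sample of $V$.
Whp $|C|\le k$, for a known value $k=\tilde O(n/h)$.
Run the auxiliary algorithm from $C\cup S$.
By Lemma~\ref{lem:multi} this takes $\tilde O(h+k+\sigma)=\tilde O(h)$ rounds.

Next, every $y\in C$ floods one item $(x,y,\tilde d(x,y))$ for each finite value that it holds, including $(y,y,0)$.
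There are at most $M=k(k+\sigma)=\tilde O(h)$ items.
If a sequence in Lemma~\ref{lem:skeleton} has a finite sum, then all its members are ancestors of $v$.
Moreover, $v$ holds the last term of the sum itself.
So $v$ can compute its distances once it has all items that start at its ancestors.

Node $v$ outputs as soon as $M+h$ consecutive rounds of flooding have brought it no new item.
By Lemma~\ref{lem:flood}, this happens within $\rho(v)+2M+h$ rounds.
To see that it does not happen too early, suppose that the quiet rounds are $t+1,\dots,t+M+h$.
Then no $y\in C$ has $t<\delta(y,v)\le t+h$.
If $\rho(v)\ge t+h$, at least $h$ nodes lie at such distances, and whp $C$ contains one of them, simultaneously for all $v$ and $t$.
Hence $\rho(v)<t+h$, and all items have arrived by round $t+M+h$.
\end{proof}

\section{Second Algorithm: Bounded Diameter}\label{sec:second}

\begin{theorem}\label{thm:diameter}
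Consider the one-way CONGEST model with polynomially bounded non-negative integer weights and one source $s$, where the nodes know an upper bound $D<n$ on the diameter.
There are randomized algorithms that whp compute exact distances from $s$
\begin{enumerate}[label=(\roman*)]
\item in $\tilde O(\sqrt nD^{1/4}+D)$ rounds in every network, and
\item in $\tilde O(\sqrt n+(nD)^{2/5}+D)$ rounds in every acyclic network.
\end{enumerate}
\end{theorem}

\subsection{Announcements to Descendants}

We need a one-way counterpart of the Broadcast LOCAL Clique of~\cite{FN18}.
An \emph{announcement protocol} runs in phases.
In each phase, every node announces any number of items, possibly none.
It computes them from its own data and from all items that its ancestors announced in earlier phases.

\begin{lemma}\label{lem:simulate}
If the nodes know $D$, an announcement protocol with $R$ phases and $M$ items in total can be executed in $R(D+1)+M$ rounds.
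\end{lemma}

The proof is in Appendix~\ref{apx:flood}.
Its main point is that a node can detect the end of a phase by counting the items that it has received.

Both parts of Theorem~\ref{thm:diameter} have the same beginning and the same end.
For some $h\ge\sqrt n$, let $C$ consist of $s$ and an $h$-sample of $V$.
Whp $|C|\le k=\tilde O(n/h)$.
Run the auxiliary algorithm from $C$ in $\tilde O(h)$ rounds.
The \emph{skeleton graph} $H$ has node set $C$ and an edge $(x,y)$ of weight $\tilde d(x,y)$ whenever this value is finite.
Such an edge is known to $y$, and $x$ is an ancestor of $y$.
Suppose that every $x\in C$ has learned $d_H(s,x)$.
It announces this value, and each node $v$ outputs $\min_{x\in C}(d_H(s,x)+\tilde d(x,v))$, which is $d_G(s,v)$ by Lemma~\ref{lem:skeleton}.
So it suffices to compute $d_H(s,\cdot)$ in $\tilde O(h+D)$ rounds.

\subsection{General Networks}

\begin{proof}[Proof of Theorem~\ref{thm:diameter}(i)]
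We use a second skeleton, with the parameters of~\cite{FN18}.
Let $h=\lceil\sqrt nD^{1/4}\rceil$ and $h'=\lceil\sqrt n/D^{3/4}\rceil$.
Let $C'$ consist of $s$ and an $h'$-sample of $C$, so that whp $|C'|=\tilde O(k/h'+1)$.
Run the auxiliary algorithm on $H$ with parameter $h'$ from all nodes of $C'$ at once, replacing each round by a phase of announcements.
In one more phase, every node of $C$ announces all its results.
By Lemma~\ref{lem:skeleton}, applied to $H$, every $x\in C$ can then compute $d_H(s,x)$.
The protocol has $\tilde O(h')$ phases and $\tilde O(k|C'|)$ items.
By Lemma~\ref{lem:simulate} it takes $\tilde O(h'D+k^2/h'+k)=\tilde O(h+D)$ rounds.
\end{proof}

\subsection{A Faster Implementation in Acyclic Networks}

In an acyclic network, different parts of $H$ can be flooded in different parts of the network without competing for bandwidth.
We find these parts with random pivots, as in~\cite{Fin18,JLS19}, but we partition the network instead of the input graph.

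\begin{proof}[Proof of Theorem~\ref{thm:diameter}(ii)]
Let $h=\lceil\max(\sqrt n,(nD)^{2/5})\rceil$ and $g=\lceil\sqrt h\rceil$.
The \emph{pivots} are a $g$-sample of $C$.
Whp there are at most $p=\tilde O(k/g+1)$ of them.
The \emph{level} of a node is the number of pivots among its ancestors.
Levels do not decrease along links.
The pivots announce themselves, and then the nodes of $C$ announce their levels.

Whp, every node $v$ has at most $g$ ancestors in $C$ on its own level.
Indeed, suppose that $v$ has more than $g$ ancestors in $C$, and consider the last $g$ of them in a fixed topological order.
Whp one of these is a pivot.
That pivot reaches $v$ but none of the other ancestors in $C$, so those have smaller levels.

For every edge $(x,y)$ of $H$ whose ends have the same level, $y$ now floods the edge, its weight and the level.
Nodes ignore the items of other levels.
A network path between two nodes of one level stays on that level.
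We can therefore apply Lemma~\ref{lem:flood} to the subnetwork formed by the ancestors of $v$ on the level of $v$.
It holds at most $g^2$ items, so after $D+g^2$ rounds $v$ knows all edges of $H$ within it.

Finally, we process the levels $\ell=0,\dots,p$ with two phases each.
In the first phase, each $y\in C$ on level $\ell$ announces an entry value.
It is $0$ if $y=s$, and otherwise it is the minimum of $d_H(s,x)+\tilde d(x,y)$ over the edges $(x,y)$ of $H$ that come from lower levels.
A shortest path from $s$ to $y$ in $H$ starts on level $\ell$ or enters it once, and afterwards visits only ancestors of $y$ on that level.
So $y$ can compute $d_H(s,y)$ from the entry values and the edges that it knows.
It announces the result in the second phase.

The total number of rounds is $\tilde O(k+g^2+pD)=\tilde O(h+nD/h^{3/2}+D)=\tilde O(h+D)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

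In this section $n$ is sufficiently large.
We assume that every message has exactly $B$ bits, which changes $B$ by at most a constant.
If a construction has fewer than $n$ nodes, we attach the missing nodes to a source as sinks, by links outside $G$.
They cannot influence any other node.

We also use a trivial bound.
On a path with $\ell$ links whose first link may or may not belong to $G$, the last node needs $\ell-1$ rounds to learn whether the first node reaches it.

\subsection{Networks with a Small Horizon}

\begin{theorem}\label{thm:lb-horizon}
For $1\le\sigma\le n$ and $2\le\rho<n$, there is an acyclic $n$-node network with at most $\sigma$ sources and a node $t$ with $\rho(t)\le\rho$ such that $t$ needs
\[
\Omega\bigl(n^{2/3}/B^{1/3}+\sqrt{n\sigma/B}+\rho\bigr)
\]
rounds to learn, with probability at least $2/3$, which sources reach it in $G$.
\end{theorem}

\begin{proof}
It suffices to prove the three terms separately, and the third is the trivial bound.

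For the first term, let $T$ and $m$ be positive integers.
The network has nodes $s$, $t$, $z$, $a_1,\dots,a_m$ and $b_1,\dots,b_m$.
It has all links $(a_i,b_j)$, a path with $T+1$ links from $s$ to each $a_i$, and a path with $T+1$ links from each $b_j$ to $t$.
These paths have no interior nodes in common.
Add links to $t$ from $s$, from $z$, and from the interior nodes of the paths that leave $s$.
Every node other than $t$ that still has no link to $t$ gets a link to $z$.
The network is acyclic, it has $2m(T+1)+3$ nodes, and $\rho(t)=2$.

An input is a matrix $A\in\{0,1\}^{m\times m}$ and a position $(i^*,j^*)$.
The graph $G$ contains $(a_i,b_j)$ if $A_{ij}=1$.
It contains the $2m$ paths, except for the first link of the path to $a_i$ when $i\ne i^*$ and the last link of the path from $b_j$ when $j\ne j^*$.
Thus $s$ reaches $t$ in $G$ if and only if $A_{i^*j^*}=1$.

Every node whose input depends on $(i^*,j^*)$ is more than $T$ hops away from $z$.
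Every node whose input depends on $A$ needs more than $T$ hops to reach $t$ without passing $z$.
Hence the first $T$ messages on $(z,t)$ depend only on $A$, and the state of $t$ after $T$ rounds depends only on these messages and $(i^*,j^*)$.
By Lemma~\ref{lem:index}, a $T$-round algorithm requires $TB=\Omega(m^2)$.
With $m=\Theta(n/T)$, this fails when $T$ is a small constant times $n^{2/3}/B^{1/3}$.

For the second term, remove $s$ and the paths that leave it.
Use $\sigma'=\min(\sigma,\lfloor n/2\rfloor)$ nodes $a_i$, and make them the sources.
The same argument gives $TB=\Omega(\sigma'm)$ with $m=\Theta(n/T)$.
This fails when $T$ is a small constant times $\sqrt{n\sigma/B}$.
\end{proof}

\subsection{Networks with a Small Diameter}

\begin{theorem}\label{thm:lb-diameter}
For $n^{1/4}\le D<n$, single-source reachability in acyclic one-way networks with $n$ nodes and diameter at most $D$ requires
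\begin{enumerate}[label=(\roman*)]
\item $\Omega(n^{1/3}D^{1/2}/B^{1/6})$ rounds for algorithms in which, with probability at least $2/3$, all outputs are correct, and
\item $\Omega((nD)^{2/5}/B^{1/5})$ rounds for deterministic algorithms.
\end{enumerate}
\end{theorem}

We describe the network and the inputs, bound the flow of information (Lemma~\ref{lem:cut}), analyze one matrix (Lemma~\ref{lem:one}), and then analyze the chain (Lemma~\ref{lem:step}).

\paragraph{The Network.}
Let $\tau=\lfloor D/8\rfloor$, and let $L$ and $m$ be positive integers with $q:=L+1\le\tau$.
We will show that $T=L\tau$ rounds do not suffice when $m$ is large enough.
Let $\Gamma=[m]\times[3]$.

The network consists of \emph{regions} $1,\dots,L+1$.
Each region has \emph{layers} $0,\dots,(q+1)\tau$, and each layer is a copy of $\Gamma$.
All possible links lead from layer $1$ to layer $2$.
Between any other two consecutive layers, each node has a link to its own copy in the later layer.
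The last layer of a region is joined to layer $0$ of the next region in the same way.

Each region also has a directed path $z_1,\dots,z_{q+\tau}$.
For $j\in[q]$, all nodes of layer $j\tau$ have links to $z_j$, and $z_j$ has links to all nodes of layer $j\tau+1$.
The node $z_{q+\tau}$ has links to all nodes in layer $0$ of \emph{every later} region.

This network is acyclic and has $O(L^2m\tau)$ nodes.
Within one region, every finite distance is at most $2\tau+q$, by using the nodes $z_j$.
A node in one of the last $\tau$ layers has at most one outgoing link, and it gets to layer $0$ of the next region, if there is one, within $\tau$ hops.
Every other node reaches $z_{q+\tau}$, and from there any node of a later region within $1+2\tau+q$ hops.
The diameter is therefore at most $\tau+2(2\tau+q)+1\le8\tau\le D$.

\paragraph{The Inputs.}
We identify a vector $x\in[3]^m$ with the set $\{(\ell,x_\ell):\ell\in[m]\}\subseteq\Gamma$.
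A \emph{matrix} has a row $x^i\in[3]^m$ for each $i\in\Gamma$.
Region $r$ holds a \emph{filter} $F_{r-1}\subseteq\Gamma$ and a matrix $A_r$.
The link between the copies of $i$ in layers $0$ and $1$ is in $G$ if $i\in F_{r-1}$.
The link from $i$ in layer $1$ to $i'$ in layer $2$ is in $G$ if $i'$ belongs to row $i$ of $A_r$.
All other links between layers are in $G$, and no link at a node $z_j$ is.

To \emph{plant} a vector $y$ against a row $x$, choose $J\in[m]$ uniformly and set $y_J=x_J$.
For each $\ell\ne J$, choose $y_\ell$ independently and uniformly from $[3]\setminus\{x_\ell\}$.
The sets $x$ and $y$ then have exactly one common element, $(J,y_J)$.

Let $F_0=\Gamma$, and let the source be a fixed node $i_1$ in layer $0$ of region $1$.
For $r=1,\dots,L$, choose $A_r$ uniformly and independently of all earlier choices, plant $F_r$ against row $i_r$ of $A_r$, and let $i_{r+1}$ be the common element.
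Fix $A_{L+1}$ arbitrarily.
By induction, the \emph{pointer} $i_r$ is the only node in layer $1$ of region $r$ that the source reaches in $G$.
So correct outputs in the last region determine $i_{L+1}$.

Fix a deterministic $T$-round algorithm, and divide its rounds into $L$ \emph{epochs} of $\tau$ rounds each.

\begin{lemma}\label{lem:cut}
One can select for each region and each round at most one message sent within that region, such that the following holds for all $r$ and all $e\le L$.
The execution in region $r$ up to the end of epoch $e$ is determined by $F_{r-1}$, $A_r$, and the messages selected in regions before $r$ during epochs before $e$.
\end{lemma}

\begin{proof}
Consider one region.
Give position $p$ to the nodes of layer $p$, and position $j\tau$ to $z_j$ for $j\in[q]$.
In round $t$, select the message on the link $(z_j,z_{j+1})$ with $j\in[q-1]$ and $j\tau\le t+1<(j+1)\tau$, if there is such a link.

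We claim that the selected messages up to round $t$ determine the states after round $t$ of all nodes with position at least $t+3$.
For $t=0$ this holds because the input affects only layers $0$, $1$ and $2$.
For $t\ge1$, every link into such a node either is the selected link or comes from position at least $t+2$, and the claim follows by induction.

Since $q\tau\ge T+3$, the claim covers layer $q\tau$ and $z_q$ throughout the execution.
The nodes behind them in the region hold no input and receive messages only from them and from each other.
Moreover, the nodes with links into later regions are $\tau$ hops behind them.
So every message that leaves the region in round $t$ is determined by the messages selected there up to round $t-\tau$.
The lemma follows, because region $r$ receives messages only from itself and from earlier regions.
\end{proof}

Let $\beta=TB$, which bounds the number of selected bits per region.
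We measure what a random variable $Z$ reveals about a random variable $X$ by the \emph{excess}
\[
\exc(X\mid Z)=\mathbb E_Z\sum_a\bigl(\Pr[X=a\mid Z]-4/m\bigr)^+ .
\]
The excess is at most $1$.
By convexity, it does not increase when $Z$ is replaced by a function of $Z$.
Any guess of $X$ from $Z$ is correct with probability at most $4/m+\exc(X\mid Z)$.
The advantage of the excess over statistical distance is that the next bound is linear in $\beta$.

\begin{lemma}\label{lem:one}
Let $A$ be a uniform matrix, and let $M$ be a function of $A$ with at most $2^\beta$ values.
For $i\in\Gamma$, let $e_i=\exc(J\mid y,M)$, where $(J,y)$ is obtained by planting against row $i$.
Then $\sum_{i\in\Gamma}e_i\le32\beta/m$.
\end{lemma}

\begin{proof}
Fix $i$, and let $x$ be row $i$.
Let $P_j$ be the distribution of $(y,M)$ given $J=j$, and let $\bar P$ be the average of $P_1,\dots,P_m$.
In the \emph{disjoint experiment}, we instead choose $y_\ell$ uniformly from $[3]\setminus\{x_\ell\}$ for every $\ell$.
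Let $Q$ be the resulting distribution of $(y,M)$.

If $a>4b\ge0$, then $\sqrt a-\sqrt b>\sqrt a/2$.
So $(a-4b)^+\le4(\sqrt a-\sqrt b)^2$ for all $a,b\ge0$.
Together with convexity and the triangle inequality, this gives
\begin{align*}
e_i=\frac1m\sum_j\sum_\omega\bigl(P_j(\omega)-4\bar P(\omega)\bigr)^+
&\le\frac4m\sum_j\hel(P_j,\bar P)\\
&\le\frac4{m^2}\sum_{j,j'}\hel(P_j,P_{j'})\le\frac{16}m\sum_j\hel(P_j,Q).
\end{align*}

The vector $y$ is uniform under both $P_j$ and $Q$.
Given $y$, the entries of $A$ are independent, and the two experiments differ only in the distribution of $x_j$.
Let $\nu_a$ be the distribution of $M$ given $x_j=a$ and given the coordinates of $y$ other than $y_j$.
Writing $\{b,c\}=[3]\setminus\{y_j\}$, we obtain
\[
\hel(P_j,Q)=\mathbb E_y\hel\Bigl(\nu_{y_j},\frac{\nu_b+\nu_c}2\Bigr)
\le\mathbb E_y\frac{\hel(\nu_{y_j},\nu_b)+\hel(\nu_{y_j},\nu_c)}2
=\mathbb E_y\hel(\nu_b,\nu_c).
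\]
The last equality holds because both sides average over the three pairs in $[3]$.
By Lemma~\ref{lem:hellinger}, the right-hand side is at most $2I(x_j;M\mid y)$, evaluated in the disjoint experiment.

Now perform the disjoint experiment independently for all rows $x^i$, obtaining $\mathbf y=(y^i)_{i\in\Gamma}$.
The vectors other than $y^i$ are independent of $(x^i,y^i)$, so $I(x^i_j;M\mid y^i)\le I(x^i_j;M\mid\mathbf y)$.
The entries of $A$ are independent given $\mathbf y$.
Hence
\[
\sum_ie_i\le\frac{32}m\sum_{i,j}I(x^i_j;M\mid\mathbf y)\le\frac{32}m\,I(A;M\mid\mathbf y)\le\frac{32\beta}m .\qedhere
\]
\end{proof}

For $2\le r\le L+1$, the \emph{prefix} is $Y_r=(A_1,F_1,\dots,A_{r-1},F_{r-1})$.
The \emph{view} $Z_r$ consists of $F_{r-1}$ and the messages selected in regions before $r$ during epochs $1,\dots,r-2$.
Links never lead to earlier regions, so $Y_r$ determines the entire execution in the regions before $r$.
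In particular, it determines $Z_r$, and it also determines $i_r$.

\begin{lemma}\label{lem:step}
Let $2\le r\le L$, let $Y_r$ have any distribution on the possible prefixes, and choose $A_r$ and $F_r$ as above.
There is a function $e(\cdot,\cdot)$ with values in $[0,1]$ such that $\sum_{i\in\Gamma}e(\zeta,i)\le32\beta/m$ for every view $\zeta$, and
\[
\exc(i_{r+1}\mid Z_{r+1})\le\mathbb E\,e(Z_r,i_r).
\]
\end{lemma}

\begin{proof}
Let $M$ consist of the messages selected in region $r$ during epochs $1,\dots,r-1$.
By Lemma~\ref{lem:cut}, $M=f(A_r,Z_r)$ for some function $f$.
Let $e(\zeta,i)$ be the number $e_i$ of Lemma~\ref{lem:one} for the function $f(\cdot,\zeta)$.
The matrix $A_r$ is independent of $Y_r$.
Given $F_r$, the pointer $i_{r+1}$ and the planted coordinate determine each other.
Therefore $\exc(i_{r+1}\mid F_r,M,Y_r)=\mathbb E\,e(Z_r,i_r)$.
The lemma follows because $Z_{r+1}$ is a function of $(F_r,M,Y_r)$.
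\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-diameter}]
The view $Z_2$ is just $F_1$, which is independent of the planted coordinate.
So $\exc(i_2\mid Z_2)=0$.
By Lemma~\ref{lem:cut}, the outputs of the last region are a function of $Z_{L+1}$.

(i) Let $m=\lceil\sqrt{512L\beta}\rceil\ge16$.
Split each probability $\Pr[i_r=i\mid Z_r]$ into the part up to $4/m$ and the part above it.
Lemma~\ref{lem:step} then gives
\[
\exc(i_{r+1}\mid Z_{r+1})\le\exc(i_r\mid Z_r)+\frac4m\cdot\frac{32\beta}m\le\exc(i_r\mid Z_r)+\frac1{4L}.
\]
So every deterministic $T$-round algorithm is correct on our random input with probability at most $4/m+1/4\le1/2$.
By averaging over its random bits, the same holds for a randomized algorithm.
The network has $O(L^3\tau^{3/2}B^{1/2})$ nodes, so we can take $L=\lfloor\gamma n^{1/3}/(\tau^{1/2}B^{1/6})\rfloor$ for a small constant $\gamma>0$.

(ii) Let $m=\lceil\sqrt{512\beta}\rceil\ge16$.
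Observe first that $\exc(X\mid Z)\le1/2$ implies that some value of $Z$ is compatible with at least $m/8$ values of $X$.
Indeed, for some value of $Z$ we have $\sum_a\min(\Pr[X=a\mid Z],4/m)\ge1/2$.

We claim that for each $r\in\{2,\dots,L+1\}$ there are at least $m/8$ prefixes $Y_r$ with the same view and pairwise distinct pointers.
For $r=2$ this follows from the observation.
Given such prefixes for some $r\le L$, let $Y_r$ be uniform among them.
Lemma~\ref{lem:step} gives
\[
\exc(i_{r+1}\mid Z_{r+1})\le\frac8m\cdot\frac{32\beta}m\le\frac12,
\]
and the observation proves the claim for $r+1$.
For $r=L+1$ we obtain two inputs with different pointers and the same outputs in the last region.
The algorithm errs on one of them.
The network has $O(L^{5/2}\tau^{3/2}B^{1/2})$ nodes, so we can take $L=\lfloor\gamma n^{2/5}/(\tau^{3/5}B^{1/5})\rfloor$.

In both parts, $D\ge n^{1/4}$ ensures $L+1\le\tau$ when $\gamma$ is small.
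If $L\ge1$, then $T=L\tau$ is the stated bound.
If $L=0$, the stated bound is $O(D)$ and follows from the trivial bound.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

Exact shortest paths with polynomially bounded weights remain solvable in sublinear time over one-way links whenever the horizon permits it.
In terms of the horizon, their randomized complexity is determined up to polylogarithmic factors for every number of sources, and it equals that of reachability.

In terms of the diameter, the randomized complexity remains open.
Part (ii) of Theorem~\ref{thm:lb-diameter} meets the upper bound for acyclic networks, but it applies to deterministic algorithms and the upper bound is randomized.
The two lower bounds differ for the following reason.
A region can publish a few random rows of its matrix, and the next region can recognize the reachable row if it is among them, because it meets the filter only once.
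An adversary can avoid the published rows only if they are chosen deterministically.
A stronger randomized bound thus seems to need inputs on which such guesses cannot be checked.

We also have no deterministic sublinear-time algorithm.
The auxiliary algorithm is deterministic, but we do not know how to choose a skeleton without randomness when no node hears from its descendants.

\appendix
\section{Flooding and Announcements}\label{apx:flood}

\begin{proof}[Proof of Lemmas~\ref{lem:flood} and~\ref{lem:simulate}]
Tag each item with its phase, its origin and a serial number.
Order the items by these tags, with the phase first, and flood them.
Phase $0$ is closed at the start.
After closing phase $j-1$, a node announces its items of phase $j$.
It \emph{closes} phase $j$ at the end of the first round $t$ in which it knows at most $t-j(D+1)$ items of phases up to $j$.

Let $m_j(v)$ be the number of items of phases up to $j$ that ancestors of $v$ announce in the protocol.
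No other items of these phases can reach $v$.
We prove three statements by induction on $j\ge1$.
\begin{enumerate}[label=(\alph*)]
\item
Let $x$ be an item of phase $j$ whose origin $u$ is an ancestor of $v$, and let $c\ge0$.
By the end of round $(j-1)(D+1)+\delta(u,v)+c$, node $v$ has sent $x$ or at least $c$ smaller items.
\item
For $1\le c\le m_j(v)$, node $v$ has sent the $c$ smallest items of its ancestors by the end of round $j(D+1)+c-1$.
\item
Node $v$ closes phase $j$ at the end of round $j(D+1)+m_j(v)$, and it then knows all $m_j(v)$ items.
\end{enumerate}

We prove (a) by induction on $\delta(u,v)+c$, the case $c=0$ being trivial.
If $v=u$ and $c\le m_{j-1}(u)$, then (a) follows from (b) for $j-1$.
In all other cases, $v$ knows $x$ or $c$ smaller items before the round in question.
For $v=u$ this is because $u$ has closed phase $j-1$.
For $v\ne u$ it is (a) for the predecessor of $v$ on a shortest network path from $u$.
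By (a) for $c-1$, node $v$ has already sent $x$ or $c-1$ smaller items.
If (a) is not yet satisfied, then $v$ has an unsent item that is at most $x$, and it sends such an item in this round.

Statement (b) follows from (a), because $\delta(u,v)\le D$ and each of the $c$ smallest items has fewer than $c$ smaller ones.
By (b), at the end of any round $t<j(D+1)+m_j(v)$, node $v$ knows more than $t-j(D+1)$ items of phases up to $j$.
At the end of round $j(D+1)+m_j(v)$ it knows exactly $m_j(v)$ of them.
This proves (c).

Lemma~\ref{lem:simulate} is (c) for $j=R$.
The upper bound in Lemma~\ref{lem:flood} is (a) for $j=1$ and $c=M$, which does not involve $D$.
The lower bound holds because an item moves one hop per round.
\end{proof}

\end{document}
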